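# A short proof of weights regularity for residual neural networks in the depth limit

Claude

*Autonomous unpublished manuscript*

## Chapter 1. Introduction

Residual networks [5] made very deep models trainable by letting each layer add a small correction to its input. Their forward pass resembles an Euler scheme, which suggests treating the layer index as time and the weights as a control [3]. For a depth limit to make sense, the corrections must be rescaled with the number of layers $L$ [1] [4], and one needs to know how regular the trained weights are as a function of the layer.

Cont, Rossier and Xu [2] bounded the distance between consecutive weights along gradient descent, for the scaling $L^{-1/2}$ and the squared loss. For the scaling $L^{-1}$, Sander, Ablin and Peyré [9] treated linear networks under gradient flow. Marion, Wu, Sander and Biau [8] treated $C^2$ residual blocks under clipped gradient flow, using the backward states and Grönwall's inequality. Susanna [10, Theorem 3.3.3] obtained such a bound for gradient descent with a general loss and any scaling $L^{-\alpha}$, $\alpha\in(1/2,1]$. That proof writes the gradient as a tensor, estimates the Jacobians of the network, and derives one recursion for the weights and another for their increments. The second is then solved by a discrete Grönwall inequality inside an induction.

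We prove Susanna's theorem with no formula for the gradient, no backward pass and no Grönwall inequality in the training time. The guiding observation is that two consecutive layers with weights $U$ and $V$ act, to leading order, as

$$h\longmapsto h+L^{-\alpha}\big(\sigma(Uh)+\sigma(Vh)\big).$$

This expression is symmetric in $U$ and $V$. Hence, if $U\approx V$, transferring a little weight from one layer to the other hardly changes the loss, and gradient descent hardly changes $V-U$. A computation on two layers makes this precise. The theorem then follows from the triangle inequality in a single norm.

The principle that a translation symmetry of the loss makes training conserve a linear function of the weights is known; see Kunin et al. [6], and [7] for exact conservation laws of residual networks. We use it in an approximate form. The closeness of neighbouring gradients is also known: it underlies [2] [8] [9] [10], where it is derived from back-propagation. Keeping the iterates in a ball by induction is standard. Our contribution is the shorter derivation of the gradient estimate and the choice of norm that removes both recursions.

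In chapter 2 we fix the model. The whole proof is contained in sections 3.2 and 3.3. It gives constants that do not involve the width, and it allows polynomially many steps in $L$ instead of $O(\log L)$. Sections 3.4 and 3.5 recover the variation bounds and the borderline case of [10]. In chapter 4 we show that our bound on the total learning rate has the optimal order.

## Chapter 2. ResNet model

Let $L\ge2$, let $\alpha,\beta\in[0,1]$ satisfy $\alpha+\beta=1$, and put $\delta_L=L^{-\alpha}$. For weights $W=(W_0,\dots,W_{L-1})\in\mathbb R^{L\times d\times d}$ and an input $x\in\mathbb R^d$, the hidden states are

$$h_0=x,\qquad h_{k+1}=h_k+\delta_L\,\sigma(W_kh_k),\quad k=0,\dots,L-1, \tag{2.1}$$

where $\sigma\colon\mathbb R\to\mathbb R$ acts on each coordinate. We fix data $(x_i,y_i)_{i=1}^N$ and write $\widehat y_i(W)$ for the output $h_L$ corresponding to $x_i$.

**Notation 2.0.1.** The symbol $\|\cdot\|$ stands for the Euclidean norm of vectors and the Frobenius norm of matrices. The latter dominates the operator norm $\|\cdot\|_{\rm op}$. We set $\|W\|_\infty=\max_k\|W_k\|$, and $u_{k,k+1}=u_{k+1}-u_k$ for any sequence $u$.

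### 2.1 Gradient descent

Let the loss $\ell(y,\widehat y)$ be differentiable in $\widehat y$, and define

$$J(W)=\frac1N\sum_{i=1}^N\ell(y_i,\widehat y_i(W)),\qquad g(W)=\Big(\frac1N\sum_{i=1}^N\|\nabla_{\widehat y}\ell(y_i,\widehat y_i(W))\|^2\Big)^{1/2}.$$

Training consists of $T_L$ steps with learning rates $\eta(t)\ge0$:

$$W(t+1)=W(t)-\eta(t)\nabla J(W(t)),\qquad t=0,\dots,T_L-1. \tag{2.2}$$

We write $\nabla_kJ$ for the block of $\nabla J$ corresponding to $W_k$.

## Chapter 3. Weights regularity

We first state the hypotheses, then prove the only lemma we need, and deduce the main theorem. The last two sections contain consequences and a variant.

### 3.1 Assumptions

The following conditions are those of [10, Assumption 3.1.1], with parameters $\nu,\gamma>0$.

**Assumption 3.1.1.**

(i) $\|x_i\|\le1$ and $\|y_i\|\le1$ for all $i$.

(ii) $\sigma\in C^1(\mathbb R)$, $|\sigma(z)|\le|z|$, $|\sigma'(z)|\le1$, and $\sigma'$ is 1-Lipschitz.

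(iii) The initial weights satisfy

$$\|W(0)\|_\infty\le\frac\nu2L^{-\beta},\qquad \max_k\|W_{k,k+1}(0)\|\le\frac{\nu}{2e}L^{-1/\gamma-\beta}.$$

### 3.2 Gradient bounds

The lemma measures the effect on the loss of changing one layer, and of transferring weight between two adjacent layers.

**Lemma 3.2.1 (Transfer of weight).** *Under Assumption 3.1.1 (i) and (ii), if $\|W\|_\infty\le L^{-\beta}$, then*

$$\|\nabla_kJ(W)\|\le 8\,\delta_L\,g(W),\qquad 0\le k\le L-1, \tag{3.1}$$

$$\|\nabla_{k+1}J(W)-\nabla_kJ(W)\|\le35\,\delta_L\,g(W)\Big(\|W_{k,k+1}\|+\frac1L\Big),\qquad 0\le k\le L-2. \tag{3.2}$$

*Proof.* Since $\delta_L\|W_k\|\le1/L$, the map $h\mapsto\delta_L\sigma(W_kh)$ is $1/L$-Lipschitz, and it vanishes at $0$. So any block of consecutive layers fixes $0$ and has Lipschitz constant at most $(1+1/L)^L\le e$. In particular, for every input $x_i$,

$$\|h_k\|\le e,\qquad\|h_{k,k+1}\|\le e/L. \tag{3.3}$$

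Let $D_k=\operatorname{diag}\sigma'(W_kh_k)$. Then $\|D_k\|_{\rm op}\le1$. As $\sigma'$ is 1-Lipschitz and $\|W_k\|\le1$,

$$\|D_{k,k+1}\|_{\rm op}\le\|W_{k,k+1}h_{k+1}+W_kh_{k,k+1}\|\le e\big(\|W_{k,k+1}\|+1/L\big). \tag{3.4}$$

Fix a matrix $E$ with $\|E\|=1$. A dot denotes the derivative in $s$ at $s=0$.

*Changing one layer.* Replace $W_k$ by $W_k+sE$. Then $\dot h_{k+1}=\delta_LD_kEh_k$ has norm at most $e\delta_L$. The later layers are unchanged and form an $e$-Lipschitz map, so $\|\dot h_L\|\le e^2\delta_L$. By the chain rule and Cauchy–Schwarz,

$$|\langle\nabla_kJ,E\rangle|=|\dot J|\le e^2\delta_L\,g(W).$$

*Transferring weight.* Replace, in addition, $W_{k+1}$ by $W_{k+1}-sE$. Then $\dot h_{k+1}$ is as before, and

$$\begin{aligned}\dot h_{k+2}&=\delta_LD_kEh_k+\delta_LD_{k+1}\big(W_{k+1}\dot h_{k+1}-Eh_{k+1}\big)\\&=-\delta_LD_{k,k+1}Eh_k-\delta_LD_{k+1}Eh_{k,k+1}+\delta_LD_{k+1}W_{k+1}\dot h_{k+1}.\end{aligned}$$

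By (3.3) and (3.4), the first term has norm at most $e^2\delta_L(\|W_{k,k+1}\|+1/L)$, and each of the other two has norm at most $e\delta_L/L$. The later layers again contribute a factor of at most $e$, so

$$|\langle\nabla_kJ-\nabla_{k+1}J,E\rangle|=|\dot J|\le(e^3+2e^2)\,\delta_L\,g(W)\big(\|W_{k,k+1}\|+1/L\big).$$

Taking the supremum over $E$ proves both claims, because $e^2<8$ and $e^3+2e^2<35$. □

### 3.3 Main regularity result

Our goal is to show that the iterates satisfy

$$\max_k\|W_k(t)\|\le L^{-\beta},\qquad\max_k\|W_{k+1}(t)-W_k(t)\|\le L^{-1/\gamma-\beta}. \tag{3.5}$$

The remaining hypothesis is the bound on the loss gradient in [10, Assumption 3.3.2]. We require it only where the proof in [10] applies it, namely at iterates already known to satisfy (3.5).

**Assumption 3.3.1.** There is $C_\ell>0$, independent of $L$, such that $g(W(t))^2\le C_\ell$ whenever $t<T_L$ and $W(t)$ satisfies (3.5).

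**Theorem 3.3.2 (Theorem 3.3.3 of [10]).** *Let Assumptions 3.1.1 and 3.3.1 hold with $\nu=1$, $\alpha>\beta$ and $\gamma\in(1/(2\alpha),1]$, and let $Q>0$. There is $M=M(\alpha,\gamma,Q,C_\ell)$ such that, if*

$$L>M,\qquad \eta(t)\le1\ \text{ for all }t<T_L,\qquad T_L\le Q\log L,$$

*then (3.5) holds for all $t=0,\dots,T_L$.*

By (3.3), the outputs relevant to Assumption 3.3.1 lie in the ball of radius $e$. The assumption therefore holds for every loss that is $C^1$ in $\widehat y$, including the squared loss and the softmax cross-entropy.

*Proof of Theorem 3.3.2.* Put $\kappa=2\alpha-1/\gamma$. Since $\kappa>0$ and $\sum_t\eta(t)\le Q\log L$, for all large $L$ we have

$$\sum_{t=0}^{T_L-1}\eta(t)\le\frac{L^{\kappa}}{140\sqrt{C_\ell}}. \tag{3.6}$$

Consider the norm

$$\|W\|_\star=\max\Big\{L^\beta\|W\|_\infty,\ L^{1/\gamma+\beta}\max_k\|W_{k,k+1}\|\Big\}.$$

We know that $\|W(0)\|_\star\le1/2$, and (3.5) says exactly that $\|W(t)\|_\star\le1$.

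If $\|W\|_\star\le1$, then Lemma 3.2.1 applies, and $\|W_{k,k+1}\|\le1/L$ because $\gamma\le1$. Using $\beta-\alpha=2\alpha-1\le\kappa$, we get

$$\|\nabla J(W)\|_\star\le\max\big\{8L^{\beta-\alpha},\ 70L^{1/\gamma+\beta-\alpha-1}\big\}\,g(W).$$

The second exponent equals $-\kappa$. The first equals $1-2\alpha$, which is at most $-\kappa$ because $\gamma\le 1$. Hence $\|\nabla J(W)\|_\star\le70L^{-\kappa}g(W)$.

Therefore, if $t<T_L$ and $W(0),\dots,W(t)$ lie in the unit ball of $\|\cdot\|_\star$, then (2.2) and (3.6) give

$$\|W(t+1)\|_\star\le\frac12+70\sqrt{C_\ell}\,L^{-\kappa}\sum_{r=0}^{t}\eta(r)\le1.$$

The claim follows by induction. □

**Remark 3.3.3.** The restrictions on $L$, $\eta(t)$ and $T_L$, and the positivity of $\kappa$, served only to obtain (3.6). Thus, under the two assumptions with $\nu=1$, condition (3.6) implies (3.5) for every $L\ge2$, $\alpha\in[0,1]$ and $\gamma\in(0,1]$. In the setting of the theorem, this permits a number of steps of order $L^{2\alpha-1/\gamma}$.

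### 3.4 Weights regularity I

We now recover the results of [10, Section 3.4] on the trained weights as paths on $[0,1]$. The $p$-variation of a path $f$ is defined by $\|f\|_{p\text{-var}}^p=\sup\sum_j\|f(s_{j+1})-f(s_j)\|^p$, with the supremum over all partitions. Set

$$\mathcal W^{(L)}_s=L^\beta W_{\lfloor(L-1)s\rfloor}(T_L),\qquad \mathcal W^*_s=\limsup_{L\to\infty}\|\mathcal W^{(L)}_s\|.$$

Let $\mathfrak W^{(L)}$ interpolate linearly the values $L^\beta W_k(T_L)$ at the points $k/L$, and be constant on $[1-1/L,1]$.

**Corollary 3.4.1.** *In the setting of Theorem 3.3.2:*

1. *the 1-variations of $\mathcal W^{(L)}$ and $\mathfrak W^{(L)}$ are bounded uniformly in $L$, and are at most $1$ for $L>M$;*
2. *$\mathcal W^*$ is 1-Lipschitz, and so has finite 1-variation;*
3. *a subsequence of $\mathfrak W^{(L)}$ converges to a 1-Lipschitz path, uniformly and in $p$-variation for every $p>1$.*

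*Proof.* For $L>M$, the $L$ matrices $L^\beta W_k(T_L)$ have norm at most $1$, and consecutive ones are at distance at most $1/L$. This gives the first claim, since only finitely many depths remain. It also gives $\|\mathcal W^{(L)}_s\|\le\|\mathcal W^{(L)}_u\|+|s-u|+1/L$, and taking upper limits proves the second.

For $L>M$ the paths $\mathfrak W^{(L)}$ are bounded by $1$ and 1-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a 1-Lipschitz path $\mathfrak W$. Along it, $f=\mathfrak W^{(L)}-\mathfrak W$ has 1-variation at most $2$, whence $\|f\|_{p\text{-var}}^p\le2\,(2\sup_s\|f(s)\|)^{p-1}\to0$. □

### 3.5 Weights regularity II

The borderline values $\alpha=\beta$ and $\gamma=1/(2\alpha)$ are treated in [10, Theorem 3.5.2]. There one assumes $g(W(t))^2\le C_\ell(t+1)^{-\rho}$ and $\sum_t\eta(t)\sqrt{C_\ell}\,(t+1)^{-\rho/2}<1/(10d)$. As in the proof given there, the sum is to be taken over all steps performed. These conditions imply the hypothesis below, and our constant $4$ is smaller than the one in [10].

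**Theorem 3.5.1.** *Let Assumption 3.1.1 hold with $\nu=1/5$, $\alpha\ge\beta$ and $\gamma\in[1/(2\alpha),1]$. Suppose that $L\ge35^2$ and $\sum_{t<T_L}\eta(t)g(W(t))\le1/10$. Then, for $t=0,\dots,T_L$,*

$$\|W(t)\|_\infty\le L^{-\beta},\qquad\max_k\|W_{k,k+1}(t)\|\le4L^{-1/\gamma-\beta}.$$

*Proof.* Put $a=L^{-1/\gamma-\beta}$. The hypotheses give $\delta_L\le L^{-\beta}$, $\delta_L/L\le a$ and $\delta_L\le1/35$. Both bounds hold at time $0$. If they hold up to time $t<T_L$, then summing (3.1) and (3.2) over the steps yields

$$\|W_k(t+1)\|\le\frac{L^{-\beta}+8\delta_L}{10}\le L^{-\beta},$$

$$\|W_{k,k+1}(t+1)\|\le\frac{a+35\delta_L(4a+1/L)}{10}\le\frac{a+4a+35a}{10}=4a.\qquad\square$$

## Chapter 4. Sharpness

In [10, Chapter 4] the sharpness of the hypotheses is examined numerically. Here an exact computation shows that the exponent in (3.6) cannot be increased.

**Proposition 4.0.1.** *For every $L\ge2$, $\alpha\in[0,1]$ and $\gamma\in(0,1]$, there is a model satisfying Assumptions 3.1.1 and 3.3.1, with $\nu=1$ and $C_\ell=e^2$, for which (3.5) fails at $t=1$ whenever $\eta(0)>2L^{2\alpha-1/\gamma}$.*

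*Proof.* Take $d=2$, $N=1$, $\sigma(z)=z$, $x=(1,0)^\top$ and $y=0$. Let $\ell(y,\widehat y)$ be half the square of the first coordinate of $\widehat y-y$, so that $C_\ell=e^2$ is admissible by (3.3). Choose

$$W_k(0)=\frac{L^{-\beta}}2\begin{pmatrix}0&0\\1&0\end{pmatrix}\quad\text{for all }k.$$

Every layer preserves the first coordinate, and $h_k=(1,k/(2L))^\top$. Replacing $W_k(0)$ by $W_k(0)+sE$ changes the first coordinate of the output to $1+s\delta_L(Eh_k)_1$. Hence

$$\nabla_kJ(W(0))=\delta_L\begin{pmatrix}1&k/(2L)\\0&0\end{pmatrix},\qquad\|W_{k,k+1}(1)\|=\frac{\eta(0)}{2}L^{-1-\alpha}.$$

The last quantity exceeds $L^{-1/\gamma-\beta}$ exactly when $\eta(0)>2L^{2\alpha-1/\gamma}$. □

In particular, Theorem 3.3.2 does not extend to any $\gamma<1/(2\alpha)$: for large $L$, a single step with $\eta(0)=1$ already violates its conclusion.

---

**Correction to section 3.3.** In the proof of Theorem 3.3.2, the phrase "Using $\beta-\alpha=2\alpha-1\le\kappa$, we get" has a sign error and should read "Thus". The display after it follows directly from (3.1) and (3.2). The correct relation, $\beta-\alpha=1-2\alpha\le-\kappa$, is the one stated and used immediately below that display.
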